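# On the Price of Noise when Choosing between Experimenting and Thinking

Claude

*Autonomous unpublished manuscript*

## Abstract

Rivest and Sloan (1993) study a scientist who pays $c$ to compute a prediction and $d$ to run an experiment, and who regards all predictions as independent fair bits. When the correct theory has index $r$, their standard strategy reaches it at expected cost $2cr+d\,\Theta(\lg r)$. They leave open the case of experiments with random results. We solve that case for repeatable experiments with known, independent noise of full finite support, measuring the expected cost until the scientist's conjecture becomes permanently correct.

- The optimal cost is $2cr+(d/D)\lg^2 r+O(\lg r\lg\lg r)$, where $D$ is a relative entropy of the noise. The upper bound holds for every large $r$. The lower bound holds on average over $r<N$, for every strategy that converges to the correct theory.
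- Thinking and experimenting trade off along an explicit curve. For $0<\sigma\le1$, keeping the number of predictions below $2r+r^{1-\sigma+o(1)}$ for all $r$ takes asymptotically $\frac{\sigma^2(3-\sigma)}{2D}\lg^2 r$ runs of experiments, again with the lower bound holding on average.

## 1 Introduction

We ask how often a scientist should repeat her experiments when thinking is not free. In the model of Rivest and Sloan (1993) she never repeats one, because results are exact. Their standard strategy disposes of $r$ wrong theories with $2r$ predictions and $\Theta(\lg r)$ experiments, in expectation. Their Section 2.1 asks for a generalization to experiments with probabilistic results.

One might expect noise to change only the constant in front of $\lg r$. We show that it changes the order of growth. Three points emerge.

**(1) The cost of thinking dictates the amount of replication.** If predictions are free, $O(\lg N)$ noisy experiments single out one of $N$ random theories. This is the random coding theorem of Shannon (1948). A scientist who minimizes her total cost nevertheless performs $\Theta(\lg^2N)$ runs.

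**(2) The two noiseless bounds cannot both survive.** Noise still permits $2r+O(\lg r)$ predictions. But a scientist who averages $O(\lg N)$ runs over $r<N$ must average $N2^{-O(\sqrt{\lg N})}$ predictions beyond $2r$.

**(3) An open-ended list is harder than a bounded one.** Holding the extra predictions to about $N^{1-\sigma}$ for all $r<N$, with $N$ known, takes asymptotically $(\sigma^2/D)\lg^2N$ runs. Holding them to about $r^{1-\sigma}$ for all $r$ at once takes more, by the factor $(3-\sigma)/2$.

We know of no earlier bounds of this kind for the noisy problem. Work on sequential design and noisy search, such as Chernoff (1959), Burnashev (1976) and Nowak (2011), counts observations and does not charge for consulting a hypothesis. Our constant $D$ is the one in Burnashev's error exponent. Work on hypothesis selection does charge for computation. Kale, Shaeiri and Talwar (2026) obtain an optimal order of samples with nearly linearly many oracle calls. Aamand et al. (2024) prove trade-offs between samples and query time for a restricted class of preprocessed data structures. These results concern different models and do not determine the cost beyond its linear term.

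Our strategy borrows its method of finding a trustworthy experiment from Lai, Poor, Xin and Georgiadis (2011) and Chandrasekaran and Karp (2012). That method builds on the sequential test of Wald (1947). Screening candidates cheaply before testing them thoroughly is also a familiar idea, used for instance by Aamand et al. The lower bound uses changes of measure, as is usual in sequential analysis. Its new ingredient is Lemma 3, which shows that a scientist who wastes few predictions must be very sure of many separate experiments.

## 2 The Model

We keep Rivest and Sloan's notation, and their name for the scientist, Alice.

### 2.1 Theories and experiments

There are theories $\varphi_0,\varphi_1,\ldots$ and experiments $E_0,E_1,\ldots$. Theory $\varphi_i$ predicts the bit $\varphi_{ij}$ for $E_j$, and these bits are independent and fair. One theory $\varphi_r$ is correct, and we put $\chi_j=\varphi_{rj}$. We do not renumber theories.

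A *run* of $E_j$ returns an independent sample from $P_{\chi_j}$. Here $P_0\ne P_1$ are distributions on a finite set, both of full support and both known to Alice. Let

$$D=\max\{D(P_0\|P_1),\,D(P_1\|P_0)\},\qquad D(P\|P')=\sum_yP(y)\lg\frac{P(y)}{P'(y)}.$$

For example, if each run reports the wrong bit with probability $\eta<1/2$, then $D=(1-2\eta)\lg\frac{1-\eta}{\eta}$.

### 2.2 Strategies and their costs

At each step Alice computes a new prediction, at cost $c>0$, or performs a run, at cost $d>0$. She may act adaptively and toss coins. Memory and planning are free.

Noisy data never refute a theory outright, so we use the convergence criterion of Gold (1967). Initially and after each step, Alice names a *conjecture*. She *settles* at the first step from which all her conjectures are $\varphi_r$. A strategy is *reliable* if, for every $r$, it settles with probability 1. Without noise, the standard strategy settles when the last of $\varphi_0,\ldots,\varphi_{r-1}$ is refuted, so this criterion extends that of Rivest and Sloan.

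Let $T(r)$ and $K(r)$ be the expected numbers of predictions and runs up to settling. The expectation is over the predictions, the noise and the coins. Define

$$f(r)=cT(r)+dK(r),\qquad \bar K_N=\frac1N\sum_{r<N}K(r),\qquad X_N=1+\frac1N\sum_{r<N}\bigl(T(r)-2r\bigr).$$

We call $X_N$ the *excess*. We shall see that $X_N\ge1/2$ for every reliable strategy.

### 2.3 An example

This example is only motivation. Suppose Alice scans $N$ theories and drops each at its first disagreement with her data. If she has misread the $k$th experiment, she drops the correct theory and scans on in vain. A misreading of probability $\eta$ therefore costs about $\eta N$ predictions. She could instead reconsider all theories dropped at the $k$th experiment, but there are about $2^{-k}N$ of them.

To lose only about $2^{-s}N$ predictions, she thus needs about $s$ experiments, each misread with probability about $2^{-s}$. Each takes about $s/D$ runs.

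## 3 How Long Does Noisy Science Take?

Implied constants may depend on $P_0,P_1,c,d$ and $\sigma$, but not on $r$, $N$ or $s$. In Theorems 1(a) and 2(a) they do not depend on the strategy, which may be designed for the given $N$.

**Theorem 1** *(a) Every reliable strategy satisfies*

$$\frac1N\sum_{r<N}\bigl(f(r)-2cr\bigr)\ \ge\ \frac dD\lg^2N-O(\lg N\lg\lg N).$$

*(b) Some reliable strategy has $f(r)\le 2cr+\frac dD\lg^2r+O(\lg r\lg\lg r)$ for all large $r$.*

The average of $\lg^2 r$ over $1\le r<N$ is $\lg^2N-O(\lg N)$, so the bounds match. Some averaging is unavoidable, since a strategy may try one favored index first.

**Theorem 2** *Let $s\ge2$.*

*(a) Every reliable strategy with $X_N\le2^{-s}N$ has $\bar K_N\ge\bigl(s^2-O(s\lg s)\bigr)/D$.*

*(b) If $s\le\lg N$, some reliable strategy, depending on $N$ and $s$, satisfies for all $r<N$*

$$T(r)\le2r+O(2^{-s}N+\lg N),\qquad K(r)\le s^2/D+O(s\lg\lg N+\lg N).$$

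In particular, $\bar K_N=O(\lg N)$ forces $X_N\ge N2^{-O(\sqrt{\lg N})}$. Taking $s=\sqrt{\lg N}$ in (b) shows that the square root is correct when $N$ is known.

**Theorem 3** *Let $0<\sigma\le1$ and $\kappa=\sigma^2(3-\sigma)/(2D)$.*

*(a) If a reliable strategy has $T(r)$ finite for all $r$ and $T(r)\le2r+r^{1-\sigma+o(1)}$, then $\bar K_N\ge(\kappa-o(1))\lg^2N$.*

*(b) Some reliable strategy satisfies, for all large $r$,*

$$T(r)\le2r+O(r^{1-\sigma}+\lg r),\qquad K(r)\le\kappa\lg^2r+O(\lg r\lg\lg r).$$

Section 4 proves the parts (a), and Section 5 the parts (b).

## 4 What Every Strategy Must Pay

Fix a reliable strategy. We write $x_+=\max(x,0)$.

### 4.1 A world with no correct theory

Let $Q$ be the law of Alice's work when the $\chi_j$ are fair bits independent of all the theories. In this section $\mathrm E$ denotes expectation under $Q$, and $\Pr_r$ denotes the law when $\varphi_r$ is correct.

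Under $Q$ she almost surely makes infinitely many predictions. Otherwise, for some finite set $I$, the event that she examines only theories indexed by $I$ has positive probability. On that event $Q$ agrees with $\Pr_r$ for every $r\notin I$. She would then settle on each such $\varphi_r$, which is impossible.

*Moment $t$* is the instant just before her $(t+1)$st prediction. At that moment, let $\varphi_h$ be her conjecture, and let $\ell_i$ be the number of predictions she has computed for $\varphi_i$. The theory is *alive* if all of these agree with $\chi$, and *dead* otherwise. Alice cannot observe which. Put $L_i=2^{\ell_i}$ if $\varphi_i$ is alive, and $L_i=0$ if it is dead.

Given $\chi$ and her coins, a possible history up to moment $t$ has $Q$-probability

$$2^{-t}\prod P_{\chi_j}(y),\tag{1}$$

where the product is over its runs, $y$ being the result of a run of $E_j$. Its probability under $\Pr_r$ is $L_r$ times this. Since $\chi$ has the same law in both worlds,

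$$F_N(t):=\sum_{r<N}\Pr\nolimits_r\{\text{moment }t\text{ occurs and }h\ne r\}=\mathrm E\sum_{r<N,\ r\ne h}L_r .$$

We use the following further notation at moment $t$.

- $\delta_N(t)=F_N(t)-(N-1-t/2)_+$ and $\mu=\min(N,t/2)$.
- $W$ counts the *wasted* predictions, those made for a theory already dead, and $w(t)=\mathrm EW$.
- $M$ counts the $i<N$ with $\ell_i\ge1$.
- $Z=\sum(2^{\ell_i}-1)$, summed over alive theories with $i<N$ and $i\ne h$.
- $\rho(t)$ is the expected number of runs so far, under $Q$.

**Lemma 1**

1. *$0\le\mathrm EZ\le\delta_N(t)$.*
2. *$w(t)\le2\delta_N(t)$ if $t\le2N-2$.*
3. *$\mathrm E(\mu-M)_+\le\delta_N(t)+1+\sqrt N$.*
4. *$\sum_{t\ge0}\delta_N(t)\le N(X_N-\frac12)$. Hence $X_N\ge\frac12$ and $w(N-1)\le2X_N$.*
5. *$\bar K_N\ge\bigl(1-\frac{t+1}N\bigr)\rho(t)$ if $t<N-1$.*

**Proof:** Let $R$ count all dead theories, and $R_N$ those with index below $N$. Given $\chi$ and the past, each unwasted prediction kills its theory with probability $1/2$. Thus $2R=t-W+Y$, where $\mathrm EY=0$ and $\mathrm EY^2\le t$. In particular $\mathrm ER_N\le(t-w(t))/2$. The formula for $F_N(t)$ gives

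$$F_N(t)\ge(N-1-\mathrm ER_N)_++\mathrm EZ.$$

This proves 1 and 2.

Since $F_N(t)\le\delta_N(t)+N-\mu$, it also gives $\mu-\mathrm ER_N\le\delta_N(t)+1$. The quantity $\mathrm E(R_N-\mu)_+$ is zero if $\mu=N$. Otherwise it is at most $\mathrm E|Y|/2\le\sqrt N$. Adding these bounds estimates $\mathrm E(\mu-R_N)_+$, and 3 follows because $M\ge R_N$.

If $h\ne r$ at moment $t$, the $(t+1)$st prediction is charged to $T(r)$. Therefore

$$\sum_tF_N(t)\le\sum_{r<N}T(r)=N(N-1)+N(X_N-1).$$

Subtracting $\sum_t(N-1-t/2)_+=(N-1)(N-\frac12)$ proves the first claim of 4. For the last claim, sum 2 over $N-1\le t\le2N-2$ and use that $w$ is nondecreasing.

Finally, if $h\ne r$ at moment $t$, all runs so far are charged to $K(r)$. Also $\sum_{r<N,r\ne h}L_r\ge N-t-1$ always, since an unexamined theory has $L_r=1$. Changing measure gives 5. ∎

### 4.2 The cost of evidence

The *evidence* on $E_j$ at moment $t$ is

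$$\Lambda_j=\sum\lg\frac{P_{\chi_j}(y)}{P_{1-\chi_j}(y)},$$

summed over the results $y$ of the runs of $E_j$. By (1), reversing the bit $\chi_j$ multiplies the $Q$-probability of the history by $2^{-\Lambda_j}$.

**Lemma 2** *$D\rho(t)\ge\mathrm E\sum_j(\Lambda_j-1)_+$.*

**Proof:** Assume $\rho(t)<\infty$. Given $\chi$ and the past, a run changes $\sum_j\Lambda_j$ by a bounded amount with mean at most $D$. Optional stopping gives $\mathrm E\sum_j\Lambda_j\le D\rho(t)$.

The history determines $a=|\Lambda_j|$. Given the history, $\Lambda_j$ equals $a$ or $-a$ with odds $2^a:1$. Its conditional mean is $a-2a/(2^a+1)$. This is at least $(a-1)_+$, because it is nonnegative and $2a\le2^a+1$. ∎

### 4.3 Economical thinking requires strong evidence

For $\lambda>0$, let $g(\lambda)$ be the number of $j$ with $\Lambda_j\ge\lambda$ at moment $t$.

**Lemma 3** *For all positive integers $N,t,m$ and all $\lambda>0$,*

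$$\mu\,\mathrm E\bigl(m-g(\lambda)\bigr)_+\le5m^2\Bigl(\sqrt{N2^m}+2^m\bigl(w(t)+1\bigr)+2^\lambda\delta_N(t)\Bigr).$$

**Proof:** Call one of the first $t$ predictions *counted* if it is made for an alive theory of index below $N$, and is the $k$th made for that theory, where $k\le m$. Its *value* $v$ is $2^{k-1}$ if it agrees with $\chi$. Otherwise it *kills* the theory, and $v=-2^{k-1}$. Let $A_j$ be the sum of $2^k$ over the counted predictions for $E_j$ that kill.

We show that no $A_j$ is much larger than $M$, that the $A_j$ sum to about $mM$, and that experiments with weak evidence contribute little to this sum.

A given theory receives a counted $k$th prediction with probability at most $2^{-(k-1)}$. Given $\chi$ and the past, the sign of each value is fair. So if each counted prediction receives a bounded coefficient $a$, fixed before its value is revealed, then

$$\mathrm E\Bigl(\sum av\Bigr)^2=\mathrm E\sum a^2v^2,\qquad\mathrm E\sum v^2\le N2^m.\tag{2}$$

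*Step 1: no $A_j$ is large.* Give a counted prediction the coefficient $a_j=-1$ if it is for $E_j$. Give it $a_j=0$ if the same theory has an earlier prediction for $E_j$, and $a_j=1$ otherwise. Put $S_j=\sum a_jv$.

For each of the $M$ examined theories, add 1 to its terms in $S_j$ and follow the running total. It doubles at each agreement before $E_j$, and drops to zero if the theory is killed before $E_j$. If the $k$th counted prediction is for $E_j$, the total becomes $2^k$ on a kill and 0 otherwise, and then stays fixed. So the total is always at least the theory's contribution to $A_j$. Hence

$$A_j\le M+V\quad\text{for all }j,\qquad\text{where }V=\sup_j|S_j|.\tag{3}$$

Let $S=\sum v$. A counted $k$th prediction has $\sum_j(1-a_j)^2=4+(k-1)\le4m$. By (2), $\mathrm E\sum_j(S-S_j)^2\le4mN2^m$. Therefore

$$\mathrm EV\le\mathrm E|S|+\sqrt{4mN2^m}\le3\sqrt{mN2^m}.$$

*Step 2: the sum is large.* Let $U=\sum(m-k-1)v$, summed over counted predictions. By (2), $\mathrm E|U|\le m\sqrt{N2^m}$.

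For each examined theory, add $m$ to its terms in $U$. By induction the total is $(m-k)2^k$ after $k\le m$ agreements, and it is $2^k$ after a kill at the $k$th prediction. So

$$mM+U=\sum_jA_j+\sum(m-\ell_i)2^{\ell_i},$$

where the last sum is over alive theories with $i<N$ and $1\le\ell_i<m$. Use $2^\ell\le2(2^\ell-1)$ for $\ell\ge1$, and treat $i=h$ separately. This gives

$$\sum_jA_j\ge mM-|U|-m(2Z+2^m).\tag{4}$$

*Step 3: weak evidence contributes little.* Say that $E_j$ *dismisses* $\varphi_i$ if the latest prediction of $\varphi_i$ is for $E_j$ and is its only disagreement with $\chi$. Put

$$\Phi=\sum2^{\ell_i-\Lambda_j},$$

summed over pairs such that $i<N$, $i\ne h$ and $E_j$ dismisses $\varphi_i$.

Fix the history and reverse $\chi_j$. The theories dismissed by $E_j$ become exactly the alive theories whose latest prediction is for $E_j$. The reversal preserves the law of $\chi$ and multiplies the probability of the history by $2^{-\Lambda_j}$. Applying this separately for each $j$ and summing, we obtain

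$$\mathrm E\Phi=\mathrm E\sum_{\substack{i<N,\ i\ne h,\ \ell_i\ge1\\ \varphi_i\text{ alive}}}2^{\ell_i}\ \le\ 2\,\mathrm EZ.$$

A theory that contributes to $A_j$ either has received a wasted prediction, or is $\varphi_h$, or contributes $2^{\ell_i}$ to $A_j$ and $2^{\ell_i-\Lambda_j}$ to $\Phi$. At most $W+1$ theories are of the first two kinds, so

$$\sum_{j:\ \Lambda_j<\lambda}A_j\le2^m(W+1)+2^\lambda\Phi.\tag{5}$$

*Step 4: combining the bounds.* If $g=g(\lambda)\le m$, then (3) bounds the sum of the remaining $A_j$ by $gM+mV$. With (4) and (5), this gives in all cases

$$M(m-g)_+\le|U|+mV+m(2Z+2^m)+2^m(W+1)+2^\lambda\Phi.$$

Also $\mu(m-g)_+\le M(m-g)_++m(\mu-M)_+$. Take expectations and use parts 1 and 3 of Lemma 1. The terms with square roots total at most $5m^2\sqrt{N2^m}$. Those with $\delta_N(t)$ total at most $(3m+2^{\lambda+1})\delta_N(t)$. The rest total at most $3m2^m(w(t)+1)$. ∎

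### 4.4 Proofs of the lower bounds

**Proof of Theorem 2(a):** We may assume that $s$ exceeds a large constant. Put $X=2^{-s}N$. Then $X\ge X_N\ge1/2$, so $N\ge2^{s-1}$.

The interval $[N/s,2N/s]$ contains at least $N/(2s)$ integers. By Lemma 1, one of them, $t$, satisfies

$$\delta_N(t)\le2sX,\qquad w(t)\le4sX,\qquad\mu\ge N/(2s).$$

Take $m=\lambda=\lfloor s-6\lg s\rfloor$, so that $2^m\le N/(Xs^6)\le2N/s^6$. The parenthesis in Lemma 3 is then $O(N/s^3)$, whence $\mathrm E(m-g(m))_+=O(1)$. Lemma 2 gives

$$D\rho(t)\ge(m-1)(m-O(1))=s^2-O(s\lg s).$$

By part 5 of Lemma 1, $\bar K_N\ge(1-O(1/s))\rho(t)$. ∎

**Proof of Theorem 1(a):** The left side equals $c(X_N-1)+d\bar K_N$. If $X_N>\lg^3N$, the first term suffices for large $N$. Otherwise apply Theorem 2(a) with $s=\lg N-3\lg\lg N$. ∎

For Theorem 3(a) we apply Lemma 3 to many initial segments of the list at a single moment. A short segment needs fewer experiments. But Alice has long since passed it, so those experiments need stronger evidence.

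**Proof of Theorem 3(a):** Fix $0<\varepsilon<\sigma/3$, and let $n$ be large. The hypothesis gives

$$X_{2^u}\le2^{(1-\sigma)u+\varepsilon n}\qquad(0\le u\le n+1).$$

By part 4 of Lemma 1, $\sum_t\sum_{u<n}\delta_{2^u}(t)/(2^uX_{2^u})\le n$. So some $t$ with $2^n\le t<2^{n+1}$ satisfies

$$\delta_{2^u}(t)\le n2^{u-n}X_{2^u}\qquad\text{for all }u<n.$$

Moreover $w(t)\le2X_{2^{n+1}}=O(2^{(1-\sigma+\varepsilon)n})$.

For each integer $1\le m\le(\sigma-3\varepsilon)n$, put

$$u_m=\lceil m+(1-\sigma+2\varepsilon)n\rceil,\qquad\lambda_m=n-(1-\sigma)u_m-2\varepsilon n.$$

Then $u_m<n$ and $\lambda_m\ge(\sigma-2\varepsilon)n>0$. Apply Lemma 3 with $N=2^{u_m}$, for which $\mu=N$. After division by $N$, the three terms in the parenthesis are at most $2^{-\varepsilon n}$, $O(2^{-\varepsilon n})$ and $n2^{-\varepsilon n}$. Thus

$$Q\{g(\lambda_m)<m\}=O(n^32^{-\varepsilon n}).$$

With probability $1-o(1)$, therefore, the $m$th largest evidence is at least $\lambda_m$ for all these $m$ simultaneously. Since $\lambda_m=(2\sigma-\sigma^2)n-(1-\sigma)m-O(\varepsilon n)$, Lemma 2 gives

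$$D\rho(t)\ge(1-o(1))\sum_m(\lambda_m-1)\ge\Bigl(\sigma(2\sigma-\sigma^2)-\frac{(1-\sigma)\sigma^2}2-O(\varepsilon)\Bigr)n^2=(D\kappa-O(\varepsilon))n^2 .$$

Now, given any large $N$, take $n=\lfloor\lg(N/\lg N)\rfloor$. Part 5 of Lemma 1 gives $\bar K_N\ge(\kappa-O(\varepsilon))\lg^2N$. Let $\varepsilon$ tend to zero. ∎

## 5 A Strategy that Meets the Bounds

By symmetry, assume $D=D(P_0\|P_1)$. Alice divides the experiments into disjoint infinite pools: one for each of her *benches* $1,2,\ldots$, and one for *audits*. We imagine that the results of all possible runs are drawn in advance. Probabilities now refer to the world in which $\varphi_r$ is correct.

### 5.1 Benches

A bench holds one experiment at a time and runs it repeatedly. The experiment's *score* is $\sum\lg(P_0(y)/P_1(y))$ over its results. When the score becomes negative, the experiment is discarded and replaced by a fresh one. *Advancing the bench to level $\lambda$* means continuing this process until a score of at least $\lambda$ has first been reached. This is the search rule of Lai et al. (2011).

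**Lemma 4** *Almost surely each bench has a final experiment $E_j$, which is never discarded, and $\chi_j=0$. For $\lambda\ge1$:*

- *the experiment held on reaching level $\lambda$ is final with probability $1-O(2^{-\lambda})$;*
- *the number of runs needed to reach level $\lambda$ has mean at most $\lambda/D+O(1)$ and second moment $O(\lambda^2)$.*

**Proof:** If $\chi_j=1$, the score has negative drift and $2^{\text{score}}$ is a martingale. The experiment is almost surely discarded, and it reaches $\lambda$ with probability at most $2^{-\lambda}$.

If $\chi_j=0$, then $2^{-\text{score}}$ is a martingale. After reaching a score $a>0$, the experiment is discarded with probability at most $2^{-a}$. It therefore has some probability $p>0$ of never being discarded.

The number of experiments tried is geometric with mean $2/p$. Each reaches $\lambda$ and is later discarded with probability at most $2^{-\lambda}$. This proves the claims about finality.

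By Hoeffding's inequality, an experiment is discarded at exactly its $u$th run with probability $O(e^{-\Omega(u)})$. So the total number of runs of discarded experiments has finite second moment.

The score of the final experiment is a random walk of drift $D$, conditioned on an event of probability $p$. Let $\tau$ be the time at which the unconditioned walk leaves $[0,\lambda)$. It leaves upward with probability at most $p+2^{-\lambda}$, so Wald's identity gives

$$D\,\mathrm E\tau\le(\lambda+O(1))(p+2^{-\lambda}).$$

The conditional mean of $\tau$ is at most $\mathrm E\tau/p\le\lambda/D+O(1)$. Finally, Hoeffding's inequality gives $\Pr\{\tau>u\}\le e^{-\Omega(u)}$ for $u\ge2\lambda/D$, which bounds the second moment. ∎

### 5.2 Audits

Each audit experiment is run only once. Alice reads its result $y$ as 0 if $P_0(y)>P_1(y)$, and as 1 otherwise. The correct theory matches these readings independently with some probability $\frac12+\gamma$, where $\gamma>0$. A wrong theory matches them independently with probability $\frac12$.

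A theory *passes audit $n$* if it matches at least a fraction $\frac12+\frac\gamma2$ of the first $Bn$ readings. By Hoeffding's inequality, we can choose the integer constant $B$ so that each theory is misjudged with probability at most $8^{-n}$. Call audit $n$ *faulty* if it would misjudge some $\varphi_i$ with $i<2^n$. This has probability at most $4^{-n}$.

### 5.3 The strategy

Fix $0<\sigma\le1$. For $n\ge2$ put

$$b_n=2^{(1-\sigma)n}/n^4,\qquad k_n(i)=\min\{k\ge0:2^kb_n\ge i+1\},$$

$$m_n=k_n(2^n-1)=\lceil\sigma n+4\lg n\rceil,\qquad\lambda_{k,n}=n+3\lg n-(1-\sigma)(k+\lg b_n).$$

The levels $\lambda_{k,n}$ increase with $n$, and exceed 1 for $k\le m_n$. Alice starts with an arbitrary conjecture and works in *epochs* $n=2,3,\ldots$.

1. She advances each bench $k\le m_n$ to level $\lambda_{k,n}$, and runs those of the first $Bn$ audit experiments that she has not yet run.
2. For $i=0,1,\ldots,2^n-1$ she does the following.
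   - She *screens* $\varphi_i$, by consulting its predictions for the experiments on benches $1,\ldots,k_n(i)$ in order. At the first prediction of 1 she moves to the next theory.
   - If there is no such prediction, she gives $\varphi_i$ audit $n$. If it passes, she makes it her conjecture and ends the epoch.

She never computes a prediction twice.

### 5.4 Analysis of the strategy

**Proof of Theorems 3(b) and 1(b):** Let $\mathcal B$ denote $\chi$ together with the results of all runs. It determines the state of every bench in every epoch, and the wrong theories are independent of it. We begin with three estimates.

First, $2^kb_n<2(i+1)$ whenever $1\le k\le k_n(i)$. By Lemma 4, for $i<2^n$,

$$\Pr\{\text{some bench }k\le k_n(i)\text{ is not final in epoch }n\}=O\Bigl(\frac{(i+1)^{1-\sigma}}{n^22^n}\Bigr).\tag{6}$$

Second, given $\mathcal B$, a wrong theory $\varphi_i$ survives screening with probability $2^{-k_n(i)}\le b_n/(i+1)$. So the conditional expected number of predictions spent auditing wrong theories in epoch $n$ is

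$$O(n^2b_n)=O\bigl(2^{(1-\sigma)n}/n^2\bigr).\tag{7}$$

Third, let $\Pi_n$ be the number of predictions epoch $n$ would consult if it did not end early, including those already known. Screening a wrong theory takes at most two in conditional expectation. Hence

$$\mathrm E[\Pi_n\mid\mathcal B]=O(2^n),\qquad\text{and always }\ \Pi_n=O(n2^n).\tag{8}$$

Let $n_0$ be the first epoch with $r<2^{n_0}$. Call an epoch $n\ge n_0$ *bad* if its audit is faulty or some bench $k\le k_n(r)$ is not final. By (6), this has probability $O(2^{-\sigma n})$.

An epoch $n\ge n_0$ that is not bad ends with the conjecture $\varphi_r$ and adopts no other. Almost surely only finitely many epochs are bad, so the strategy is reliable. Alice settles by the end of the epoch after the last bad one, or by the end of epoch $n_0$ if none is bad.

*Predictions.* Every prediction made up to settling falls into at least one of the following classes.

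1. *Screening of theories $\varphi_i$ with $i<r$, in epochs where all benches in use are final.* Over all such epochs, $\varphi_i$ is evaluated only on the final experiments of benches $1,2,\ldots$, up to its first prediction of 1. The expected total is at most $2r$.
2. *Audits of wrong theories in epochs $n\le n_0$.* By (7), the expected total is $O(r^{1-\sigma})$.
3. *Predictions of $\varphi_r$ in epoch $n_0$.* There are $O(\lg r)$ of these.
4. *Predictions in an epoch $n\le n_0$ in which some bench in use is not final.* By (6) with $i=2^n-1$, and (8), the expected total is $\sum_{n\le n_0}O(2^{(1-\sigma)n}/n^2)=O(r^{1-\sigma})$.
5. *Predictions in epochs $n_0,\ldots,n+1$, for some bad epoch $n$.* For a bench failure, use (6) with $i=r$ and the first bound of (8). For a faulty audit, use the second bound of (8). The expected total is
$$\sum_{n\ge n_0}O\bigl(r^{1-\sigma}/n^2+4^{-n}n2^n\bigr)=O(r^{1-\sigma}).$$

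Thus $T(r)\le2r+O(r^{1-\sigma}+\lg r)$.

*Runs.* Let $C_n$ count the runs through epoch $n$. We have $\lambda_{k,n}=(2\sigma-\sigma^2)n-(1-\sigma)k+O(\lg n)$. Lemma 4 therefore gives

$$\mathrm EC_n\le\frac1D\sum_{k\le m_n}\lambda_{k,n}+O(n)=\kappa n^2+O(n\lg n),\qquad\mathrm EC_n^2=O(n^4).$$

By the Cauchy–Schwarz inequality,

$$K(r)\le\mathrm EC_{n_0}+\sum_{n\ge n_0}\sqrt{\Pr\{n\text{ is bad}\}\,\mathrm EC_{n+1}^2}\ \le\ \kappa n_0^2+O(n_0\lg n_0).\tag{9}$$

Since $n_0=\lg r+O(1)$, this proves Theorem 3(b). Theorem 1(b) is the case $\sigma=1$. ∎

### 5.5 When a bound on $r$ is known

**Proof of Theorem 2(b):** Alice now begins with epoch $n_0=\lceil\lg N\rceil$. In this epoch she screens every theory on $m=\lceil s+\lg n_0\rceil$ benches, each advanced to level $\lambda=s+3\lg n_0$. In later epochs she follows Section 5.3 with $\sigma=1$, so the strategy is reliable.

Let $r<N$. In the first epoch, some bench in use is not final with probability $O(m2^{-\lambda})=O(2^{-s}/n_0^2)$. Auditing wrong theories takes $O(n_02^{n_0-m})=O(2^{-s}N)$ predictions in conditional expectation, and (8) still holds. The five classes above thus contribute at most

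$$2r,\qquad O(2^{-s}N),\qquad O(\lg N),\qquad O(2^{-s}N),\qquad O(2^{-s}N+1).$$

The expected number of runs in the first epoch is at most

$$m\lambda/D+O(n_0)=s^2/D+O(s\lg n_0+n_0).$$

This epoch is bad with probability $O(n_0^{-2})$, and a later epoch $n$ is bad with probability $O(2^{-n})$. The sum in (9) therefore adds $O(n_0)$. ∎

## 6 Conclusions

For repeatable noisy experiments in the Rivest–Sloan model, we have shown that

- noise leaves the leading cost $2cr$ unchanged, but
- it replaces the term $d\,\Theta(\lg r)$ by $(d/D)\lg^2r$, which no reliable strategy improves on average, and
- the number of runs needed for a polynomially smaller excess of thinking has an explicit leading constant, both for a bounded list and for an open-ended one.

Our results concern expected cost up to settling, with independent fair predictions. We have not treated a scientist who must halt with a fixed probability of error, or noise that persists when an experiment is repeated.
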